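\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\un}[1]{\langle #1\rangle}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Distribution-free minimax rates for quantile optimization\\ in semidiscrete optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantile optimal transport seeks a coupling of two distributions that minimizes a quantile of the cost. When one distribution has $K$ atoms, Zhu and Ryzhov (2026) learn an optimal plan from $N$ samples of the other at rate $N^{-1/2}$, with an unspecified constant and under a density condition that excludes distance costs in dimension less than $K$. We remove all distributional conditions. Every instance has a canonical optimal plan that can be learned, in polynomial time, with total variation error $\mathcal{O}(K^{3/2}N^{-1/2})$. The constant is universal, and the bound holds simultaneously for all quantile levels and all target weights. This guarantee is minimax optimal in both $K$ and $N$; for a single level and weight vector, it is optimal up to $\sqrt{\log K}$. We also determine, up to the same factor, the minimax rate for the particular plan studied by Zhu and Ryzhov, and show that their method has the square-root rate in geographical partitioning.
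\end{abstract}

\section{Introduction}

Optimal transport chooses a joint distribution $\pi$ for two random variables $X$ and $Y$ whose marginals are given. In the semidiscrete case, $Y$ takes $K$ values with probabilities $p_1,\dots,p_K$. One may think of $X$ as a customer and of $Y$ as a facility that must serve a prescribed share of the population. When the goal is to minimize expected cost, the optimal map can be learned from $N$ samples at rate $N^{-1/2}$ under regularity conditions (Pooladian et al.\ 2023, Sadhu et al.\ 2024, Genans et al.\ 2025).

Zhu and Ryzhov (2026), henceforth ZR, replaced the mean by a quantile. For $\alpha\in(0,1)$, their problem is
\begin{equation}\label{eq:obj}
\inf_\pi\,\inf\{t: P_\pi(c(X,Y)\le t)\ge\alpha\}.
\end{equation}
The limiting case $\alpha=1$ is $L^\infty$ transport (Champion et al.\ 2008, Bansil and Kitagawa 2021). ZR first estimate the optimal value $t^*$ of (\ref{eq:obj}), and then fit a maximum-entropy tie-breaking rule. Their main guarantee (Theorem 3.6) states that the resulting choice probabilities converge to those of an optimal plan at rate $N^{-1/2}$. We know of no other rate for learning a solution of (\ref{eq:obj}).

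That guarantee has two limitations. First, it requires each $c(X,k)$ to have a bounded density, and the vector $(c(X,1),\dots,c(X,K))$ to have a density on $\R^K$ that is bounded below near $(t^*,\dots,t^*)$. If $X\in\R^d$, the costs are locally Lipschitz, and $K>d$, this vector lies in a null set and has no density. The numerical examples of ZR are of this kind. Second, the constant depends on the instance in an unspecified way, and its derivation involves factors of $2^K$. It therefore does not tell us how many samples are needed.

We resolve both issues, in the following steps:
\begin{enumerate}
\item We avoid estimating $t^*$. Instead, we transport a mass $\alpha$ under a lexicographic cost, in which each cost value is infinitely worse than every smaller one. This cost does not depend on the distribution of $X$. Its approximate dual solutions all lead to one optimal plan for (\ref{eq:obj}), which we call canonical (Theorem \ref{thm:canonical}).
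\item We show that the sample version learns this plan with expected error at most $CK^{3/2}/\sqrt N$, for \emph{every} distribution and \emph{every} measurable cost, uniformly over $\alpha$ and $p$ (Theorem \ref{thm:main}). Here $C$ is a universal constant. This is our main result.
\item For the estimator and the target plan of ZR, we prove the bound $C\kappa K^{3/2}/\sqrt N$, where $\kappa$ is an explicit condition number (Theorem \ref{thm:entropy}). It is finite under their hypotheses, so their theorem follows. It is also finite for almost every $\alpha$ whenever the costs have no atoms.
\item We prove lower bounds for all estimators (Theorem \ref{thm:lower}). The uniform bound in step 2 is sharp up to a constant. For a single pair $(\alpha,p)$, the bounds in steps 2 and 3 are sharp up to $\sqrt{\log K}$. In particular, $\kappa$ cannot be removed, so a distribution-free bound must target a plan other than the maximum-entropy one.
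\end{enumerate}

Several ingredients come from earlier work. Lexicographic bottleneck objectives appear in Burkard and Rendl (1991), and are related to the infinitely cyclically monotone plans of Champion et al.\ (2008). Reducing partial transport to ordinary transport by adding a point is standard (Caffarelli and McCann 2010). Proposition \ref{prop:prices} is an ordered-space version of the stability theorem of Bansil and Kitagawa (2022, Theorem 1.3), who treat real twisted costs and also allow capacity constraints. Hsu et al.\ (2016) studied how market-clearing prices generalize from samples, using genericity and VC dimension, and the count behind our VC bound is familiar from tropical geometry (Develin and Sturmfels 2004). Two of our lower bounds use the moment-matching method of Lepski et al.\ (1999) and Cai and Low (2011); see Jiao et al.\ (2018) for discrete distributions.

\section{Modeling and analysis}\label{sec:model}

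Let $X$ have an arbitrary distribution $\mu$ on a measurable space $\mathcal X$. Let $K\ge2$, let each $c(\cdot,k)$ be real-valued and measurable, and let $p$ be a positive probability vector. We write $[K]=\{1,\dots,K\}$ and $p(A)=\sum_{k\in A}p_k$. The letter $C$ denotes universal constants.

A \emph{rule} is a measurable map $\rho$ from $\mathcal X$ to the probability vectors on $[K]$. Define
\[
m(\rho)=\E\rho(X),\qquad F_\rho(t)=\E\sum_k\rho_k(X)1_{\{c(X,k)\le t\}},\qquad
\|\rho-\rho'\|=\E\sum_k|\rho_k(X)-\rho'_k(X)|.
\]
The last quantity is twice the total variation distance between the two joint distributions. If a rule depends on data, these expectations are over a new draw $X$, with the data held fixed. A \emph{plan} is a rule with $m(\rho)=p$.

Let $B_t(x)=\{k:c(x,k)\le t\}$. The max-flow min-cut theorem, applied to the finitely many values of $B_t(X)$, shows that the maximum of $F_\rho(t)$ over plans is attained and equals
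\begin{equation}\label{eq:cut}
\alpha^*(t)=\min_{A\subseteq[K]}\big\{P(B_t(X)\cap A\ne\emptyset)+1-p(A)\big\}.
\end{equation}
ZR obtain this formula in the proof of their Proposition 2.5. The function $\alpha^*$ is nondecreasing and right-continuous, with limits $0$ and $1$. Hence (\ref{eq:obj}) has the value $t^*=\min\{t:\alpha^*(t)\ge\alpha\}$, and the optimal plans form the nonempty set
\[
\Pi^*_{\alpha,p}=\{\rho: m(\rho)=p,\ F_\rho(t^*)\ge\alpha\}.
\]
Section \ref{sec:prices} gives a stability property of assignments defined by prices. Section \ref{sec:canonical} uses it to select an element of $\Pi^*_{\alpha,p}$.

\subsection{Stability of assignments defined by prices}\label{sec:prices}

We will use the following observation several times.

\begin{lem}\label{lem:level}
Let $d$ map a finite set $I$ to a totally ordered set, and put $A_g=\{k:d_k>g\}$. If $T,T'$ are random elements of $I$ with $d_T\le d_{T'}$ a.s., then
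\[
P(d_T<d_{T'})\le\sum_g\big[P(T'\in A_g)-P(T\in A_g)\big],
\]
where $g$ ranges over the values of $d$ other than the largest.
\end{lem}

\pf Each difference $1_{\{T'\in A_g\}}-1_{\{T\in A_g\}}$ is a.s.\ nonnegative. When $d_T<d_{T'}$, the one with $g=d_T$ equals $1$.\qed

\medskip
Let $Z$ be a random element, and let $W(z,k)$, $k\in I$, take values in a totally ordered real vector space. Given prices $u=(u_k)_{k\in I}$ in that space, let $T_u(z)$ be the smallest index minimizing $W(z,k)+u_k$. We abbreviate $T_u(Z)$ to $T_u$. These maps are measurable in all cases considered below.

\begin{prop}\label{prop:prices}
Let $d=u-u'$. Whenever $T_u\ne T_{u'}$, we have $d_{T_u}<d_{T_{u'}}$. Consequently,
\[
P(T_u\ne T_{u'})\le(|I|-1)\max_{A\subseteq I}|P(T_u\in A)-P(T_{u'}\in A)|.
\]
\end{prop}

\pf Suppose that $T_u(z)=j\ne k=T_{u'}(z)$. Then
\[
W(z,j)+u_j\le W(z,k)+u_k,\qquad W(z,k)+u'_k\le W(z,j)+u'_j.
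\]
Since ties go to the smaller index, one inequality is strict. Adding them gives $d_j<d_k$. Now apply Lemma \ref{lem:level}.\qed

\subsection{Characterization of a canonical optimal plan}\label{sec:canonical}

Let $\V$ be the space of finitely supported real functions on $\R\cup\{-\infty\}$. A nonzero element is declared positive if its value at the largest point of its support is positive. This makes $\V$ a totally ordered vector space. Write $\un{t}\in\V$ for the indicator of the point $t$. If $t>t'$, then $\un{t}$ exceeds every real multiple of $\un{t'}$.

We add an option $0$, for customers whose cost is allowed to exceed the quantile. Thus $I=\{0,\dots,K\}$, and we set $\bar p=(1-\alpha,p_1,\dots,p_K)$. Let $Z=(X,\xi)$, where $\xi_0,\dots,\xi_K$ are independent standard Gumbel variables, independent of $X$. Define
\begin{equation}\label{eq:W}
W(Z,0)=-\xi_0\un{-\infty},\qquad W(Z,k)=\un{c(X,k)}-\xi_k\un{-\infty},\quad k\in[K].
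\end{equation}
The noise only breaks ties. By the Gumbel-max identity, the conditional distribution of $T_u$ given $X$ is supported on the options that are optimal when the coefficient of $\un{-\infty}$ is ignored, with probabilities proportional to $e^{-u_k(-\infty)}$.

Call $(u,s)\in\V^{I}\times\R_+^{I}$ an \emph{$\eta$-equilibrium} for $(\alpha,p)$ if $s_0=0$, $s([K])=1-\alpha$, and
\begin{align}
&u_k\ge0\ \text{ and }\ s_ku_k=0, && k\in[K],\label{eq:slack}\\
&|P(T_u\in A)+s(A)-\bar p(A)|\le\eta, && A\subseteq I.\label{eq:clear}
\end{align}
Here $s_k$ is the spare capacity of facility $k$. Customers who choose option $0$ are spread over this capacity, which gives the rule
\begin{equation}\label{eq:rule}
\rho^{u,s}_k(x)=P(T_u=k\mid X=x)+P(T_u=0\mid X=x)\frac{s_k}{1-\alpha},\qquad k\in[K].
\end{equation}
Although $t^*$ appears nowhere in this construction, every such rule is nearly optimal, and any two are close. The next two results are proved in the Appendix.

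\begin{prop}\label{prop:equil}
Let $(u,s)$ be an $\eta$-equilibrium and $(u',s')$ an $\eta'$-equilibrium for $(\alpha,p)$. Then
\begin{enumerate}
\item[(a)] $\|\rho^{u,s}-\rho^{u',s'}\|\le4(K+1)(\eta+\eta')$;
\item[(b)] $\|m(\rho^{u,s})-p\|_1\le4\eta$;
\item[(c)] $F_{\rho^{u,s}}(t^*)\ge\alpha-(K+1)\eta$.
\end{enumerate}
\end{prop}

\begin{thm}\label{thm:canonical}
For every $\mu,c,\alpha,p$, there is a rule $\rho^\circ_{\alpha,p}$, unique up to $\mu$-null sets, such that
\[
\|\rho^{u,s}-\rho^\circ_{\alpha,p}\|\le4(K+1)\eta
\]
for all $\eta\ge0$ and all $\eta$-equilibria $(u,s)$. Moreover, $\rho^\circ_{\alpha,p}\in\Pi^*_{\alpha,p}$.
\end{thm}

We call $\rho^\circ_{\alpha,p}$ the \emph{canonical plan}. It is determined by the instance and involves no sample.

\section{Algorithms and performance guarantees}

We now observe independent draws $X^1,\dots,X^N$ from $\mu$. Section \ref{sec:learn} learns the canonical plan, Section \ref{sec:entropy} treats the maximum-entropy plan, and Section \ref{sec:lower} gives lower bounds.

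\subsection{Learning the canonical plan}\label{sec:learn}

Attach independent noise to each observation, obtaining $Z^n=(X^n,\xi^n)$, and let $P^N$ be the empirical distribution of the $Z^n$. Solve
\begin{equation}\label{eq:lp}
\min_{\pi,s\ge0}\ \sum_{n=1}^N\sum_{k=0}^K\pi_{nk}W(Z^n,k)\quad\text{subject to}\quad
\sum_k\pi_{nk}=\frac1N,\quad \sum_n\pi_{nk}+s_k=\bar p_k,\quad s_0=0.
\end{equation}
The minimum is in the order of $\V$. We first minimize the mass placed on the largest observed cost, then the mass on the next largest, and so on, ending with the noise. This is a sequence of at most $NK+1$ ordinary linear programs. One shortest-path computation, described in the Appendix, then gives dual prices. Define
\begin{equation}\label{eq:D}
D_N=\sup_{u,A}|P^N(T_u\in A)-P(T_u\in A)|.
\end{equation}

\begin{prop}\label{prop:sample}
Problem (\ref{eq:lp}) has a solution $(\hat\pi,\hat s)$, and there are prices $\hat u$ such that $(\hat u,\hat s)$ satisfies (\ref{eq:slack}) and $\hat\pi_{nk}>0$ only if $k$ minimizes $W(Z^n,k)+\hat u_k$. Almost surely, for all $(\alpha,p)$, any such $(\hat u,\hat s)$ is a $(D_N+K/N)$-equilibrium.
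\end{prop}

Our estimator is $\hat\rho_{\alpha,p}=\rho^{\hat u,\hat s}$. It has no tuning parameters. To bound $D_N$, we use the next lemma, whose second case will be needed in Section \ref{sec:entropy}.

\begin{lem}\label{lem:vc}
We have $\E D_N\le C\sqrt{K/N}$. The same holds if $I=[K]$, the cost (\ref{eq:W}) is replaced by $W_t(Z,k)=1_{\{c(X,k)>t\}}\un{0}-\xi_k\un{-\infty}$, and the supremum in (\ref{eq:D}) also runs over $t\in\R$.
\end{lem}

The proofs of both statements are in the Appendix. Together they yield the main result.

\begin{thm}\label{thm:main}
There is a universal constant $C$ such that, for every distribution $\mu$, every measurable cost $c$, and all $K\ge2$ and $N\ge1$,
\[
\E\sup_{\alpha,p}\|\hat\rho_{\alpha,p}-\rho^\circ_{\alpha,p}\|\le C\frac{K^{3/2}}{\sqrt N}.
\]
For every $\lambda>0$, the supremum is at most $CK\sqrt{(K+\lambda)/N}$ with probability at least $1-e^{-\lambda}$.
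\end{thm}

\pf The distance between two rules is at most $2$, so we may suppose that $N\ge K$. By Theorem \ref{thm:canonical} and Proposition \ref{prop:sample}, the supremum is a.s.\ bounded by the random variable $4(K+1)(D_N+\sqrt{K/N})$. (If the supremum is not measurable, the statements refer to this majorant.) Lemma \ref{lem:vc} gives the first claim. Changing one $Z^n$ changes $D_N$ by at most $1/N$, so McDiarmid's inequality gives $D_N\le\E D_N+\sqrt{\lambda/(2N)}$ with probability at least $1-e^{-\lambda}$.\qed

\medskip
Thus $\mathcal O(K^3/\varepsilon^2)$ observations suffice for accuracy $\varepsilon$, whatever the dimension of $X$, the tails of the cost, or the size of the smallest share. Because the bound is uniform, the level and the shares may be chosen after looking at the data.

\subsection{Learning the maximum-entropy plan}\label{sec:entropy}

In this subsection, suppose that no $c(X,k)$ has an atom. Then $\alpha^*$ is continuous, $\alpha^*(t^*)=\alpha$, and the optimal plans are exactly the plans maximizing $F_\rho(t^*)$. Let $\rho^*$ be the one with the largest entropy $H(\rho)=-\E\sum_k\rho_k(X)\log\rho_k(X)$. By Jensen's inequality, it suffices to consider rules that depend on $x$ only through $B_{t^*}(x)$. Hence $\rho^*$ exists and is unique.

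ZR work with the rules
\[
\rho^{t,\psi,\theta}_k(x)=\frac{e^{\theta_k}1_{\{k\in S\}}}{\sum_{j\in S}e^{\theta_j}},\qquad
S=\arg\max_j\big(1_{\{c(x,j)\le t\}}+\psi_j\big),\qquad \psi,\theta\in\R^K.
\]
The following bound, proved in the Appendix, holds for all parameter values.

\begin{prop}\label{prop:entropy}
For all $t,\psi,\theta$,
\[
\|\rho^{t,\psi,\theta}-\rho^*\|\le(K-1)\|m(\rho^{t,\psi,\theta})-p\|_1+2K\,P(B_t(X)\ne B_{t^*}(X)).
\]
\end{prop}

The target in Theorem 3.6 of ZR is a rule $\rho^{t^*,\psi^*,\theta^*}$ with marginal $p$, so it equals $\rho^*$. The proposition also shows that there is no need to recover $\psi^*$ or $\theta^*$. Only the marginal and the threshold matter. We measure sensitivity to the threshold by the least constant $\kappa$ such that
\begin{equation}\label{eq:kappa}
P(B_t(X)\ne B_{t^*}(X))\le\kappa\,|\alpha^*(t)-\alpha|\qquad\text{for all }t,
\end{equation}
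with $\kappa=\infty$ if there is none. By (\ref{eq:cut}), $\kappa\ge1$.

Let $\hat\alpha$ be the sample version of (\ref{eq:cut}), and let $\hat t=\min\{t:\hat\alpha(t)\ge\alpha\}$, as in ZR.

\begin{thm}\label{thm:entropy}
Let $\hat\psi,\hat\theta$ be any random vectors in $\R^K$, possibly depending on the sample. Put $\tilde\rho=\rho^{\hat t,\hat\psi,\hat\theta}$ and $\ell^N=p-\frac1N\sum_n\tilde\rho(X^n)$. Then
\[
\E\|\tilde\rho-\rho^*\|\le C\kappa\frac{K^{3/2}}{\sqrt N}+(K-1)\E\|\ell^N\|_1.
\]
\end{thm}

The residual $\ell^N$ is the gradient of the smooth concave function that ZR maximize to find $\hat\theta$. For their choice of $\hat\psi$, the sample problem admits a tie-breaking rule, so this function is bounded above and $\ell^N$ can be made arbitrarily small. Their Theorem 3.6 assumes $\E\|\ell^N\|_2\lesssim N^{-1/2}$. It therefore follows from Theorem \ref{thm:entropy} and part (b) of the next result. Both proofs are in the Appendix.

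\begin{prop}\label{prop:kappa}
(a) For fixed $\mu,c,p$ and any $\lambda>0$, the levels $\alpha$ at which $\kappa>\lambda$ lie in a set of Lebesgue measure at most $2K/\lambda$. In particular, $\kappa<\infty$ for almost every $\alpha$.

(b) Suppose that each $c(X,k)$ has a bounded density, and that $|\alpha^*(t)-\alpha|\ge a|t-t^*|$ near $t^*$ for some $a>0$. Then $\kappa<\infty$. The second condition holds if the cost vector has a density bounded away from zero near $(t^*,\dots,t^*)$.
\end{prop}

When $\kappa=\infty$, the method of ZR can be inconsistent, even with bounded densities and a unique optimal plan. Take $K=2$, $p=(\frac12,\frac12)$ and $\alpha=\frac12$. Let the cost vector be $(U,U+2)$ or $(U+4,U+4)$ with equal probability, where $U$ is uniform on $[0,1]$. Then $t^*=1$, and the only optimal plan sends the first type to facility 1 and the second to facility 2. With probability tending to $\frac12$, less than half of the sample has the first type. In that case $\hat t\ge4$, the optimal $\hat\psi$ has equal components, and $\tilde\rho$ does not depend on $x$, so its error is $1$. Theorem \ref{thm:main} still applies to this instance.

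\subsection{Minimax lower bounds}\label{sec:lower}

An estimator is now any rule computed from the sample, possibly with randomization, and with knowledge of $c$, $\alpha$ and $p$. In (a) and (b) below, we only ask it to be close to \emph{some} optimal plan. These bounds therefore hold for every way of selecting an optimal plan, including $\rho^\circ$.

\begin{thm}\label{thm:lower}
There is a universal $c_0>0$ such that the following hold for all $K\ge5$ and $N\ge1$.
\begin{enumerate}
\item[(a)] There are $c$ and $\alpha$ such that every family of estimators $(\hat\rho_p)_p$ satisfies
\[
\sup_\mu\E\sup_p\dist(\hat\rho_p,\Pi^*_{\alpha,p})\ge c_0\min\Big\{1,\frac{K^{3/2}}{\sqrt N}\Big\}.
\]
\item[(b)] There are $c,\alpha,p$ such that every estimator $\hat\rho$ satisfies
\[
\sup_\mu\E\dist(\hat\rho,\Pi^*_{\alpha,p})\ge c_0\min\Big\{1,\frac{K^{3/2}}{\sqrt{N\log K}}\Big\}.
\]
\item[(c)] For every $\kappa_0\ge7$, there are $c,\alpha,p$ such that every estimator $\hat\rho$ satisfies
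\[
\sup_{\mu:\,\kappa\le\kappa_0}\E\|\hat\rho-\rho^*\|\ge c_0\min\Big\{1,\frac{\kappa_0K^{3/2}}{\sqrt{N\log K}}\Big\}.
\]
\end{enumerate}
The suprema may be restricted to distributions under which every $c(X,k)$ has a bounded density.
\end{thm}

The proof, given in the Appendix, explains the exponent $3/2$. About half of the facilities make the attainable level $\alpha^*(t)$ uncertain by roughly $\sqrt{K/N}$. The other half form a ring in which that uncertainty must be passed from each facility to the next, which multiplies the error by a factor of order $K$.

\section{Application: geographical partitioning}

Let $\mathcal X\subset\R^d$ be compact and convex with nonempty interior, and let $X$ have a density on $\mathcal X$ bounded between two positive constants. Facilities are located at distinct points $x_k\in\mathcal X$, and $c(x,k)$ is the distance from $x$ to $x_k$ in some norm. This covers the examples of ZR, to which their joint density condition does not apply. Theorem \ref{thm:main} holds here without any verification. The next result, proved in the Appendix, shows that the method of ZR also has the square-root rate.

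\begin{prop}\label{prop:geo}
In this setting, $\kappa<\infty$ for all $K$, $\alpha$ and $p$.
\end{prop}

The two methods draw different maps. Consider the Euclidean distance in the plane, and set $c(x,0)=-\infty$. For distinct options with $\hat u_j\le\hat u_k$, let $\tau_{jk}$ be the largest point in the support of $\hat u_k-\hat u_j$, or $-\infty$ if the prices are equal. For almost every $x$, the finite numbers among $c(x,j)$, $c(x,k)$ and $\tau_{jk}$ are distinct. The largest one decides the comparison in $\V$, so the more expensive option $k$ is preferred to $j$ exactly when
\[
c(x,j)>\max\{c(x,k),\tau_{jk}\}.
\]
Hence $T_{\hat u}$ a.s.\ ignores the noise, and divides $\mathcal X$ into $K+1$ zones separated by circular arcs and perpendicular bisectors. Under $\hat\rho_{\alpha,p}$, each zone $k\ge1$ is served entirely by facility $k$. Only zone $0$ is randomized, with the same probabilities throughout.

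\section{Conclusion}

A quantile-optimal plan can be learned at the square-root rate in every semidiscrete problem. The number of samples needed to reach a small error $\varepsilon$ for all levels and shares at once is of order $K^3/\varepsilon^2$. The choice of optimal plan matters: the maximum-entropy plan carries an unavoidable condition number, while the lexicographic plan does not. For a single prespecified level and share vector, our upper and lower bounds differ by a factor of $\sqrt{\log K}$, and we have not determined the exact order.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bansil, M. and Kitagawa, J. (2021), `$\mathcal W_\infty$-transport with discrete target as a combinatorial matching problem', arXiv:2007.07980.
\item Bansil, M. and Kitagawa, J. (2022), `Quantitative stability in the geometry of semi-discrete optimal transport', \emph{Int. Math. Res. Not.}; arXiv:2002.02022.
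\item Burkard, R. E. and Rendl, F. (1991), `Lexicographic bottleneck problems', \emph{Oper. Res. Lett.} 10.
\item Caffarelli, L. A. and McCann, R. J. (2010), `Free boundaries in optimal transport and Monge--Amp\`ere obstacle problems', \emph{Ann. of Math.} 171.
\item Cai, T. T. and Low, M. G. (2011), `Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional', \emph{Ann. Statist.} 39.
\item Champion, T., De Pascale, L. and Juutinen, P. (2008), `The $\infty$-Wasserstein distance: local solutions and existence of optimal transport maps', \emph{SIAM J. Math. Anal.} 40.
\item Develin, M. and Sturmfels, B. (2004), `Tropical convexity', \emph{Doc. Math.} 9.
\item Dudley, R. M. (1999), \emph{Uniform Central Limit Theorems}, Cambridge University Press.
\item Genans, F., Godichon-Baggioni, A., Vialard, F.-X. and Wintenberger, O. (2025), `Stochastic optimization in semi-discrete optimal transport: convergence analysis and minimax rate', arXiv:2510.25287.
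\item Hsu, J., Morgenstern, J., Rogers, R., Roth, A. and Vohra, R. (2016), `Do prices coordinate markets?', \emph{STOC}; arXiv:1511.00925.
\item Jiao, J., Han, Y. and Weissman, T. (2018), `Minimax estimation of the $L_1$ distance', \emph{IEEE Trans. Inform. Theory} 64.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999), `On estimation of the $L_r$ norm of a regression function', \emph{Probab. Theory Related Fields} 113.
\item Malavolta, G., Nieuwboer, H., Ramachandran, A. and Walter, M. (2026), `Robustness of hidden-variable theories and matrix scaling', arXiv:2609.14519.
\item Massart, P. (1990), `The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality', \emph{Ann. Probab.} 18.
\item Peyr\'e, G. and Cuturi, M. (2019), `Computational optimal transport', \emph{Found. Trends Mach. Learn.} 11.
\item Pooladian, A.-A., Divol, V. and Niles-Weed, J. (2023), `Minimax estimation of discontinuous optimal transport maps: the semi-discrete case', arXiv:2301.11302.
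\item Sadhu, R., Goldfeld, Z. and Kato, K. (2024), `Stability and statistical inference for semidiscrete optimal transport maps', arXiv:2303.10155.
\item Tsybakov, A. B. (2009), \emph{Introduction to Nonparametric Estimation}, Springer.
\item Vershynin, R. (2018), \emph{High-Dimensional Probability}, Cambridge University Press.
\item Zhu, Y. and Ryzhov, I. O. (2026), `Quantile optimization in semidiscrete optimal transport', arXiv:2602.10515.
\end{list}}

\section{Appendix: proofs}

\subsection{Proof of Proposition \ref{prop:equil}}

Write $T=T_u$ and $T'=T_{u'}$. By (\ref{eq:clear}), $P(T\in A)\le\bar p(A)+\eta$ for all $A$, and $P(T\in A)\ge\bar p(A)-\eta$ whenever $s(A)=0$. In particular, $|P(T=0)-(1-\alpha)|\le\eta$. The same statements hold for $T',s',\eta'$.

\emph{Part (a).} Let $d=u-u'$ and $A=\{k:d_k>g\}$. We claim that
\begin{equation}\label{eq:claim}
P(T'\in A)-P(T\in A)\le\eta+\eta'.
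\end{equation}
If $g\ge0$, each $k\in A\setminus\{0\}$ has $u_k>u'_k\ge0$. Thus $s(A)=0$ by (\ref{eq:slack}), and (\ref{eq:claim}) follows. If $g<0$, each $k\in A^c\setminus\{0\}$ has $u'_k>u_k\ge0$, so $s'(A^c)=0$. Then $P(T\in A^c)-P(T'\in A^c)\le\eta+\eta'$, which is again (\ref{eq:claim}). Proposition \ref{prop:prices} and Lemma \ref{lem:level} now give
\begin{equation}\label{eq:TT}
P(T\ne T')\le K(\eta+\eta').
\end{equation}
Since $s$ and $s'$ have equal mass, (\ref{eq:clear}) yields
\begin{equation}\label{eq:ss}
\|s-s'\|_1=2\max_A\,(s(A)-s'(A))\le2(\eta+\eta')+2P(T\ne T').
\end{equation}
Let $q_k=P(T=k\mid X)$ and $q'_k=P(T'=k\mid X)$. By (\ref{eq:rule}),
\[
\rho^{u,s}_k-\rho^{u',s'}_k=(q_k-q'_k)+(q_0-q'_0)\frac{s'_k}{1-\alpha}+q_0\frac{s_k-s'_k}{1-\alpha}.
\]
The first two terms contribute at most $\E\sum_{k=0}^K|q_k-q'_k|\le2P(T\ne T')$ to the norm. The third contributes at most $\|s-s'\|_1+2\eta$, because $\E q_0\le1-\alpha+\eta$ and $\|s-s'\|_1\le2(1-\alpha)$. Combining these bounds with (\ref{eq:TT}) and (\ref{eq:ss}) proves (a).

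\emph{Part (b).} For $A\subseteq[K]$, the mass that $m(\rho^{u,s})$ gives to $A$ is $P(T\in A)+P(T=0)s(A)/(1-\alpha)$. This is within $\eta$ of $P(T\in A)+s(A)$, and hence within $2\eta$ of $p(A)$.

\emph{Part (c).} Draw $Y^*$ given $X$ from an optimal plan. Using independent randomization, choose a subevent of $\{c(X,Y^*)\le t^*\}$ of probability exactly $\alpha$. Let $Y=Y^*$ on this subevent and $Y=0$ elsewhere. Then $P(Y=0)=1-\alpha$, and $P(Y\in A)\le\bar p(A)$ for all $A\subseteq I$.

For $v\in\V$, let $Rv$ be obtained by setting to zero the values of $v$ on $[-\infty,t^*]$. The map $R$ is linear and nondecreasing. We have $RW(Z,k)>0$ if $k\ge1$ and $c(X,k)>t^*$, and $RW(Z,k)=0$ otherwise. Put $d_k=Ru_k$. Applying $R$ to the inequality $W(Z,T)+u_T\le W(Z,Y)+u_Y$ gives
\[
RW(Z,T)+d_T\le d_Y.
\]
Thus $d_T\le d_Y$, with strict inequality on the event $E=\{T\ne0,\ c(X,T)>t^*\}$.

Let $A=\{k:d_k>g\}$, where $g$ is a value of $d$. If $g\ge0$, then $u_k>0$ on $A$, so $s(A)=0$ and $P(Y\in A)-P(T\in A)\le\eta$. If $g<0$, then $g=d_0$ and $A=[K]$, since $d_k\ge0$ for $k\ge1$. In this case $P(Y\in A)-P(T\in A)=P(T=0)-(1-\alpha)\le\eta$. Lemma \ref{lem:level} gives $P(E)\le K\eta$. Therefore
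\[
F_{\rho^{u,s}}(t^*)\ge P(T\ne0)-P(E)\ge\alpha-(K+1)\eta.
\]

\subsection{Proof of Theorem \ref{thm:canonical}}

Proposition \ref{prop:sample} and Lemma \ref{lem:vc}, whose proofs do not use this theorem, show that $\eta$-equilibria exist for every $\eta>0$. Choose a sequence of $\eta_i$-equilibria with $\eta_i\to0$. By Proposition \ref{prop:equil}(a), their rules are Cauchy in $L^1(\mu)$, and so converge to a rule $\rho^\circ_{\alpha,p}$. Passing to the limit in (a) gives the stated bound, which also forces uniqueness. The maps $\rho\mapsto m(\rho)$ and $\rho\mapsto F_\rho(t^*)$ are continuous, so (b) and (c) show that the limit belongs to $\Pi^*_{\alpha,p}$.

\subsection{Proof of Proposition \ref{prop:sample}}

The feasible set of (\ref{eq:lp}) is a polytope. It contains the point given by $\pi_{n0}=(1-\alpha)/N$, $\pi_{nk}=\alpha p_k/N$ and $s_k=(1-\alpha)p_k$ for $k\ge1$. Minimizing finitely many linear functions in succession produces a solution. Summing the constraints gives $\hat s([K])=1-\alpha$.

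View (\ref{eq:lp}) as a transportation problem with sinks $k\in I$, sources $n=1,\dots,N$, and one more source $*$, which sends $s_k$ to each $k\ge1$ at zero cost. The residual graph contains every arc, together with the reversal, at negated cost, of every arc carrying positive flow. It has no cycle of negative cost, since pushing a small amount around such a cycle would improve the solution. Let $\phi_b\in\V$ be the least cost of a residual path ending at node $b$, with the empty path allowed. The Bellman--Ford algorithm computes these labels using only additions and comparisons. We have $\phi_k\le\phi_n+W(Z^n,k)$, with equality if $\hat\pi_{nk}>0$. For $k\ge1$ we also have $\phi_k\le\phi_*$, with equality if $\hat s_k>0$. Thus $\hat u_k=\phi_*-\phi_k$ has the required properties.

We claim that, almost surely, for every $u$ there are at most $K$ observations at which the minimizer of $W(Z^n,k)+u_k$ is not unique. Suppose that there are $K+1$, and for each of them draw an edge between two of its minimizers. The resulting multigraph on $K+1$ vertices contains a cycle $k_1,\dots,k_r,k_{r+1}=k_1$, with $r\ge2$, whose edges come from distinct observations $n_1,\dots,n_r$. When we sum the corresponding equalities, the prices cancel. The coefficient of $\un{-\infty}$ then gives
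\[
\sum_{i=1}^r\big(\xi^{n_i}_{k_i}-\xi^{n_i}_{k_{i+1}}\big)=0.
\]
There are finitely many relations of this form, none involves $u$, $\alpha$ or $p$, and each has probability zero. This proves the claim.

If observation $n$ has a unique minimizer, then $\sum_{k\in A}\hat\pi_{nk}=\frac1N1_{\{T_{\hat u}(Z^n)\in A\}}$. Otherwise the two sides differ by at most $1/N$. Hence $|P^N(T_{\hat u}\in A)+\hat s(A)-\bar p(A)|\le K/N$, and (\ref{eq:clear}) holds with $\eta=D_N+K/N$.

\subsection{Proof of Lemma \ref{lem:vc}}

Fix $n$ points $z_1,\dots,z_n$ and a cost $W$. Apply Proposition \ref{prop:prices} to the uniform distribution on these points. It shows that two price vectors that assign the same \emph{number} of points to each option assign every point identically. So there are at most $\binom{n+K}{K}$ assignments. As $t$ varies, $W_t$ has at most $nK+1$ restrictions to the points. In both cases of the lemma, the sets $\{T_u\in A\}$ therefore cut out at most
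\[
2^{K+1}(nK+1)\binom{n+K}{K}
\]
subsets. For $n=10K$, we have $\binom{11K}{K}\le(11e)^K<30^K$ and $2(10K^2+1)<17^K$, so this number is less than $1020^K<2^n$. The VC dimension is thus less than $10K$. For a class of sets of VC dimension $v$, the expected uniform deviation of the empirical distribution is at most $C\sqrt{v/N}$ (Vershynin 2018, Theorem 8.3.23), which proves the bound.

Regarding measurability, each class is a countable union of families that are jointly measurable in $z$ and a Euclidean parameter, namely $t$ and the support points and coefficients of the prices. The classes are therefore image admissible Suslin, and the suprema are measurable after completion (Dudley 1999, Section 5.3).

\subsection{Proof of Proposition \ref{prop:entropy}}

First let $t=t^*$. For $\beta>0$, define the rule $\sigma^{\beta,\theta}_k(x)\propto\exp(\beta1_{\{k\in B_{t^*}(x)\}}+\theta_k)$. This is the conditional distribution of $T_{-\theta}$ for the real-valued cost $-\beta1_{\{k\in B_{t^*}(X)\}}-\xi_k$ on $I=[K]$. By Proposition \ref{prop:prices},
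\begin{equation}\label{eq:soft}
\|\sigma^{\beta,\theta}-\sigma^{\beta,\theta'}\|\le2P(T_{-\theta}\ne T_{-\theta'})\le(K-1)\|m(\sigma^{\beta,\theta})-m(\sigma^{\beta,\theta'})\|_1.
\end{equation}
We use two standard facts about finite transport problems (Peyr\'e and Cuturi 2019, Propositions 4.1 and 4.3), applied to the distribution of $B_{t^*}(X)$. The plan maximizing $\beta F_\rho(t^*)+H(\rho)$ has the form $\sigma^{\beta,\theta(\beta)}$. As $\beta\to\infty$, it converges to the maximizer of $F_\rho(t^*)$ with the largest entropy, which is $\rho^*$. On the other hand, $\sigma^{\beta,\theta+\beta\psi}\to\rho^{t^*,\psi,\theta}$ pointwise. Applying (\ref{eq:soft}) to $\theta+\beta\psi$ and $\theta(\beta)$ and passing to the limit gives
\[
\|\rho^{t^*,\psi,\theta}-\rho^*\|\le(K-1)\|m(\rho^{t^*,\psi,\theta})-p\|_1.
\]
For general $t$, let $\omega=P(B_t(X)\ne B_{t^*}(X))$. The rules $\rho^{t,\psi,\theta}$ and $\rho^{t^*,\psi,\theta}$ are within distance $2\omega$, and so are their marginals. The triangle inequality adds $2\omega+2(K-1)\omega=2K\omega$ to the bound.

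\subsection{Proof of Theorem \ref{thm:entropy}}

Let $\Delta=\sup_t|\hat\alpha(t)-\alpha^*(t)|$. By (\ref{eq:cut}), $\Delta$ is at most the largest uniform error among the empirical distribution functions of the variables $\min_{k\in A}c(X,k)$, $A\ne\emptyset$. The Dvoretzky--Kiefer--Wolfowitz inequality (Massart 1990) and a union bound give $P(\Delta>a)\le2^{K+1}e^{-2Na^2}$. Hence $\E\Delta\le C\sqrt{K/N}$.

We have $\alpha^*(\hat t)\ge\alpha-\Delta$, and $\alpha^*(t)<\alpha+\Delta$ for all $t<\hat t$. By continuity, $|\alpha^*(\hat t)-\alpha|\le\Delta$. By (\ref{eq:kappa}), the last term in Proposition \ref{prop:entropy} is at most $2K\kappa\Delta$ when $t=\hat t$.

Next, $\rho^{t,\psi,\theta}$ is the conditional distribution of $T_u$ for the cost $W_t$ and the prices $u_k=-\psi_k\un{0}-\theta_k\un{-\infty}$. Let $D'_N$ be the supremum in the second case of Lemma \ref{lem:vc}. Averaging over the noise gives, for all $t,\psi,\theta$ at once,
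\[
\Big\|\frac1N\sum_n\rho^{t,\psi,\theta}(X^n)-m(\rho^{t,\psi,\theta})\Big\|_1\le2\,\E(D'_N\mid X^1,\dots,X^N).
\]
Thus $\E\|m(\tilde\rho)-p\|_1\le\E\|\ell^N\|_1+C\sqrt{K/N}$. Proposition \ref{prop:entropy} and $\kappa\ge1$ complete the proof.

\subsection{Proof of Proposition \ref{prop:kappa}}

\emph{Part (a).} Let $\nu$ be the sum over $k$ of the distributions of $\alpha^*(c(X,k))$. This measure has mass $K$ and does not depend on $\alpha$. If $B_t(x)\ne B_{t^*}(x)$, some $c(x,k)$ lies between $t$ and $t^*$. Then $\alpha^*(c(x,k))$ lies in the closed interval with endpoints $\alpha$ and $\alpha^*(t)$. It follows that
\[
\kappa\le\sup_{J\ni\alpha}\nu(J)/|J|,
\]
where $J$ ranges over nondegenerate closed intervals. (If this supremum is finite, then $\nu(\{\alpha\})=0$, which covers the case $\alpha^*(t)=\alpha$.) By the Hardy--Littlewood maximal inequality on the line, the supremum exceeds $\lambda$ on a set of measure at most $2K/\lambda$.

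\emph{Part (b).} If the densities are bounded by $b$, the left side of (\ref{eq:kappa}) is at most $Kb|t-t^*|$. This gives (\ref{eq:kappa}) near $t^*$. Elsewhere, $|\alpha^*(t)-\alpha|$ is bounded away from zero by monotonicity. Hence $\kappa<\infty$.

Under the joint density condition, there is $a>0$ such that, for all $k\in A\subseteq[K]$ and all $t_1<t_2$ near $t^*$,
\[
P\big(t_1<\min_{j\in A}c(X,j)\le t_2\big)\ge P\big(t_1<c(X,k)\le t_2,\ c(X,j)>t_1\ \forall j\big)\ge a(t_2-t_1).
\]
The empty set may be omitted from (\ref{eq:cut}), since its term is never smaller than that of $[K]$. Therefore $\alpha^*(t_2)-\alpha^*(t_1)\ge a(t_2-t_1)$.

\subsection{Proof of Theorem \ref{thm:lower}}

The construction attaches a ring to a hard estimation problem. Chains and rings have been used to amplify deterministic perturbations by Bansil and Kitagawa (2022, Remark 2.7) and Malavolta et al.\ (2026).

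\emph{Step 1: the instances.} Let $M=\lfloor(K-1)/4\rfloor$, $L=2M$ and $w=1/(6M)$. The parameters are $z\in[-1,1]^M$, which determines $\mu$; $y\in(-1,1)^M$, which determines $p$; and $r\ge1$, which enters the cost. A customer $X$ consists of a type and an independent variable $U$, uniform on $[0,1]$. An assignment is \emph{free} if it costs $U-2$, and \emph{blocked} if it costs $U+2$. All assignments not listed below are blocked. There are three groups, each with customer mass $1/3$ and total share $1/3$.
\begin{itemize}
\item \emph{Pairs.} For $j\le M$, facility $(j,\pm)$ has share $w(1\pm y_j)$. Type $(j,\pm)$ has mass $w(1\pm z_j)$ and is free at the facility of the same name.
\item \emph{Ramp.} There are $K-4M\ge1$ facilities with equal shares, and one type, which has cost $U$ at each of them.
\item \emph{Ring.} There are $L$ facilities of share $w$ and $L$ types of mass $w$, indexed by $l=1,\dots,L$ modulo $L$. Type $l$ may stay at facility $l$ or advance to facility $l+1$. Advancing is free for $l\le L-2$, and costs $\frac12+(U-\frac18)w/r$ for $l=L-1,L$. In the \emph{closed} version, staying is always free. In the \emph{open} version, $r=1$ and staying is free except for type $L$, for which it is blocked.
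\end{itemize}
Every cost has a bounded density. Put $V=\|z-y\|_1/M$. Given $v\in[0,1]$, take $\alpha=\frac56-\frac v6$ in the closed version and $\alpha=\frac56-\frac v6-\frac{7w}8$ in the open version. We only use parameters satisfying
\begin{equation}\label{eq:range}
r|V-v|\le w/5.
\end{equation}

\emph{Step 2: the optimal quantile.} Let $t\in[0,1]$, and call a customer served if the assigned cost is at most $t$. Customers can be served only within their own group. So $\alpha^*(t)$ is the sum of the largest masses that can be served in the three groups. The pairs contribute $\frac13-\frac V6$, and the ramp contributes $\frac t3$. In each of the types $L-1$ and $L$, the mass that can be served by advancing is $b(t)=w/8+r(t-\frac12)$, truncated to $[0,w]$. The closed ring contributes $\frac13$. The open ring contributes $\frac13-w+b(t)$, which is attained by advancing a mass $b(t)$ of every type.

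Solving $\alpha^*(t)=\alpha$ gives
\[
t^*=\tfrac12+\tfrac18(V-v)\quad\text{(open)},\qquad t^*=\tfrac12+\tfrac12(V-v)\quad\text{(closed)}.
\]
By (\ref{eq:range}), $b:=b(t^*)\in(0,w/4)$ and $|t^*-\frac12|\le\frac1{60}$. A plan is optimal exactly when it serves the largest possible mass in each group at $t^*$.

For $t\in[0,1]$, we have $P(B_t(X)\ne B_{t^*}(X))\le(\frac13+2r)|t-t^*|$ and $|\alpha^*(t)-\alpha|\ge\frac13|t-t^*|$. For all other $t$, $|\alpha^*(t)-\alpha|\ge\frac{29}{180}>\frac17$. Therefore $\kappa\le7r$.

\emph{Step 3: the flow around the ring.} Let $f_l$ be the mass of type $l$ that is served by advancing under an optimal plan.

In the open version, every ring customer who can be served must be served. Thus $f_L=b$, and the types $l<L$ are served completely. The capacity of facility $l<L$ gives $w-f_l+f_{l-1}\le w$, where $f_0=f_L$. Hence $b=f_L\le f_1\le\dots\le f_{L-1}\le b$. In \emph{every} optimal plan, all $f_l$ therefore equal
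\begin{equation}\label{eq:open}
f=b=(w+V-v)/8.
\end{equation}

In the closed version, all ring customers are served, and they fill the ring facilities. So the $f_l$ have a common value $f\in[0,b]$, which can be chosen independently of the other groups. Given $f$, the largest entropy of the ring is $(L-2)w\,h(f/w)+2b\,h(f/b)$, where $h$ is the binary entropy. Its maximizer is interior, and the first-order condition reads
\[
b=f(1+q^{M-1}),\qquad q=\frac f{w-f}\le\frac13.
\]
Differentiating gives $db/df=1+q^{M-1}+(M-1)q^{M-1}(1+q)\in[1,2]$. Since $db/dV=r/2$, the flow of $\rho^*$ satisfies $df/dV\ge r/4$.

In both versions, then, $f$ is an increasing function of $V$ with slope at least $r/8$. Given an estimator $\hat\rho$, let $\hat f$ be the average, over $l<L$, of the mass of type $l$ that it sends to facility $l+1$. This is a statistic, since the restriction of $\mu$ to the ring does not depend on $z$. Moreover,
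\begin{equation}\label{eq:amplify}
\|\hat\rho-\rho\|\ge(L-1)|\hat f-f|,
\end{equation}
where $\rho$ is any optimal plan in the open version, and $\rho=\rho^*$ in the closed version.

\emph{Step 4: part (a).} Use the open version with $v=0$ and $y,z\in\{-\delta,\delta\}^M$, where $\delta=\min\{w/10,\sqrt{M/(2N)}\}$. Then (\ref{eq:range}) holds. Let $\Lambda$ be the largest loss over these share vectors, and let $\hat z$ be a value of $y$ minimizing $\hat f$. Comparing $y=\hat z$ with $y=z$ in (\ref{eq:open}) and (\ref{eq:amplify}) gives
\[
\|z-\hat z\|_1/M\le16\Lambda/(L-1).
\]
If two values of $z$ differ in one coordinate, the Kullback--Leibler divergence between the distributions of the sample is
\[
\frac N{3M}\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{N\delta^2}M\le\frac12.
\]
By Pinsker's inequality, their total variation distance is at most $\frac12$. As in Assouad's lemma (Tsybakov 2009, Chapter 2), when $z$ is uniform each coordinate of $\hat z$ is wrong with probability at least $\frac14$. Hence $\E\|z-\hat z\|_1/M\ge\delta/2$, and some $z$ has $\E\Lambda\ge(L-1)\delta/32$. Since $M$ and $L-1$ are of order $K$, this proves (a).

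\emph{Step 5: parts (b) and (c).} Set $y=0$. We use the following lemma, which is proved in the last subsection.

\begin{lem}\label{lem:priors}
There is a universal $c_1\in(0,\frac1{40}]$ with the following property. If
\[
0<\delta\le c_1\min\Big\{\frac1M,\sqrt{\frac M{N\log(2M)}}\Big\},
\]
then there are $v\in[0,1]$ and priors $Q_0,Q_1$ on $z\in[-1,1]^M$ such that $|V-v-i\delta|\le\delta/4$ holds $Q_i$-a.s.\ for $i=0,1$, and the two induced distributions of the sample are within total variation distance $\frac12$.
\end{lem}

Take $\delta=c_1\min\{1/(rM),\sqrt{M/(N\log(2M))}\}$. Then $r|V-v|\le5r\delta/4\le1/(32M)<w/5$, so (\ref{eq:range}) holds. By Step 3, the values of $f$ under the two priors are separated by at least $r\delta/16$. Compare $\hat f$ with the midpoint of this gap. The two error probabilities of this test sum to at least $\frac12$. So, under one of the priors, $|\hat f-f|\ge r\delta/32$ with probability at least $\frac14$. By (\ref{eq:amplify}), the worst-case risk is at least
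\[
\frac{(L-1)r\delta}{128}\ge C^{-1}\min\Big\{1,\frac{rK^{3/2}}{\sqrt{N\log K}}\Big\}.
\]
The open version gives (b). The closed version with $r=\kappa_0/7$ gives (c).

\subsection{Proof of Proposition \ref{prop:geo}}

We check the conditions of Proposition \ref{prop:kappa}(b). Each cost has a bounded density, because the volume of a ball of radius $t$ is proportional to $t^d$ and $\mathcal X$ is bounded. Also $t^*>0$, because $\alpha^*(0)=0$.

By continuity, only sets that attain the minimum in (\ref{eq:cut}) at $t^*$ can attain it at nearby $t$. Such a set $A$ is nonempty, since $\alpha<1$. The Lipschitz function $g(x)=\min_{k\in A}c(x,k)$ satisfies $0<P(g(X)\le t^*)\le\alpha$. Hence, for $t_1<t_2$ near $t^*$, the subsets $\{g\le t_1\}$ and $\{g\ge t_2\}$ of $\mathcal X$ both have volume at least some fixed $a>0$. Let $\varphi$ be $g$ truncated to $[t_1,t_2]$, and let $\bar\varphi$ be its average over $\mathcal X$. The $L^1$ Poincar\'e inequality on a bounded convex domain gives
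\[
a(t_2-t_1)\le\int_{\mathcal X}|\varphi-\bar\varphi|\le C_{\mathcal X}\int_{\mathcal X}|\nabla\varphi|\le C_{\mathcal X}\,\mathrm{Lip}(g)\,\mathrm{vol}\{t_1<g<t_2\}.
\]
Since the density of $X$ is bounded below, the term of (\ref{eq:cut}) indexed by $A$ has slope bounded away from zero near $t^*$. The same is then true of $\alpha^*$.

\subsection{Proof of Lemma \ref{lem:priors}}

We use the following result (Cai and Low 2011, Lemma 1, together with Bernstein's theorem on polynomial approximation of $|x|$). There is a universal $c_2>0$ such that, for every even $D\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $D$ and
\[
\gamma:=\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c_2/D.
\]
Let $D$ be the least even integer with $2^D\ge4M$, so that $D\le C\log(2M)$. Put $\tau=\delta/\gamma$ and $v=\tau\int|x|\,d\nu_0$. If $c_1$ is small enough, the bounds on $\delta$ imply
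\begin{equation}\label{eq:tau}
\tau\le1,\qquad \frac{N\tau^2}{3M}\le\frac D{4e}.
\end{equation}
Under the prior $Q'_i$, let the variables $z_j/\tau$ be independent with distribution $\nu_i$.

Condition on everything in the sample except the signs of the observations that fall in the pairs. The distribution of this information does not depend on $z$. Let $n_j$ be the number of observations in pair $j$. The sign vectors of different pairs are conditionally independent. Relative to the uniform distribution on $\{-1,1\}^{n_j}$, the signs $\epsilon$ in pair $j$ have density
\[
\int\prod_{a\le n_j}(1+\tau x\epsilon_a)\,d\nu_i(x)=\sum_{S\subseteq[n_j]}\tau^{|S|}\Big(\int x^{|S|}d\nu_i\Big)\prod_{a\in S}\epsilon_a.
\]
By the Cauchy--Schwarz inequality and Parseval's identity, the total variation distance between these two distributions is at most $(\sum_{l>D}\binom{n_j}l\tau^{2l})^{1/2}$. Also, $\E\binom{n_j}l=\binom Nl(3M)^{-l}\le(eN/(3Ml))^l$. Summing over $j$, and using Jensen's inequality and (\ref{eq:tau}), we find that the distributions of the sample are within total variation distance
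\[
M\Big(\sum_{l>D}4^{-l}\Big)^{1/2}\le M2^{-D}\le\frac14.
\]
Under $Q'_i$, the variable $V$ has mean $v+i\delta$ and variance at most $\tau^2/(4M)$. By Chebyshev's inequality, $|V-v-i\delta|>\delta/4$ has probability at most $4D^2/(c_2^2M)$. This is at most $\frac18$ for $M\ge M_0$, where $M_0$ is universal and does not depend on $c_1$. Let $Q_i$ be $Q'_i$ conditioned on $|V-v-i\delta|\le\delta/4$. The total variation distance becomes at most $\frac14+\frac18+\frac18=\frac12$.

For $M<M_0$, take $v=0$, and let $Q_0$ and $Q_1$ be the point masses at $0$ and $(\delta,\dots,\delta)$. The $\chi^2$ divergence for one observation is $\delta^2/3$. So the Kullback--Leibler divergence for the sample is at most $N\delta^2/3\le c_1^2M_0/(3\log2)$, which is at most $\frac12$ for small $c_1$. Pinsker's inequality completes the proof.

\end{document}
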